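# Redistribution Mechanisms for Heterogeneous Objects: An Asymptotically Tight Bound on Restricted Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed number $p\ge2$ of heterogeneous objects is to be assigned to $n$ agents with unit demand by a feasible, individually rational Groves mechanism. The loss of the mechanism is the worst case fraction of the Clarke surplus that it fails to return. For unrestricted valuations, the least loss is $L_n\sim n^p/(p!\,2^{n-1})$, attained by the HETERO mechanism of Gujar and Narahari. We ask how far restricting the valuations can reduce this loss as $n\to\infty$. For every set $\Theta$ of valuations that contains zero, we prove that the least loss is $(\kappa(\Theta)+o(1))L_n$ for a constant $\kappa(\Theta)\in[0,1]$. Moreover, a single mechanism, which is not told $\Theta$, meets this bound for all such $\Theta$ at once. The constant is positive for every cone of valuations that does not split the objects into separate markets. We find it in closed form when $\Theta$ is closed under coordinatewise maxima. HETERO itself can miss the optimum by an arbitrarily large factor.

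## 1. Introduction

Suppose $p$ distinct objects are to be shared among $n$ agents, each of whom wants one. Clarke's mechanism assigns them efficiently and makes truthful bidding a dominant strategy, but it collects money that may be of no use to the planner. A redistribution mechanism returns part of this surplus through rebates that do not depend on the recipient's bid. We require the following.

1. Feasibility: the rebates never exceed the surplus.
2. Individual rationality: no agent is hurt by participating.
3. Small loss: the fraction of the surplus that is retained is small at every bid profile.

Gujar and Narahari (2011) studied this problem on two kinds of domains. For unrestricted valuations, they proposed HETERO. For scaling based valuations, which are multiples of a known vector $\gamma$, they obtained a mechanism from a linear program that depends on $\gamma$. Many domains lie between these two. For example, the planner may know only that each advertising slot is worth at most half of the preceding one.

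This raises two questions. How small can the loss be on a given domain? Must the planner know the domain to achieve it? We answer both, up to $o(L_n)$, for fixed $p$ and domains containing the zero bid.

### 1.1 Relevant Work

Bailey (1997) and Cavallo (2006) proposed simple rebates, which in our setting give each agent a $1/n$ share of the surplus generated by the others. Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal (WCO) mechanism for identical objects. Guo (2012) proved the conjecture of Gujar and Narahari that HETERO is worst case optimal. The lower bound there comes from identical objects, so it does not apply to domains that exclude them. Mitra and Sen (2010) studied which domains allow exact budget balance. We are not aware of earlier tight bounds on the loss for general restricted domains.

We borrow several ideas. Testing a Groves mechanism against an alternating sum over profiles is classical (Walker, 1980). Guo and Conitzer (2010) concentrate the retained money at one chosen rank among the bids for identical objects, and we use a mixture of such schemes. Le, Hämäläinen, and Barilla (2026) decompose transfers price by price in a trading problem. Guo (2026) estimates the error of a rebate from the other bids and adds a safety charge, in the public project problem. Our arguments about degrees of trees adapt those of Postnikov (2009).

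### 1.2 Contributions and Outline

Throughout, $p$ is fixed, $n$ is large, and domains contain the zero bid.

- We prove a lower bound for all Groves redistribution mechanisms on a domain, including non-linear and non-anonymous ones (Theorem 3).
- We construct one mechanism, UNIVERSAL, that meets this bound up to $o(L_n)$ on every domain (Theorem 4). This is our main result.
- For domains closed under coordinatewise maxima, we show that $\kappa(\Theta)=\sup_{v\in\Theta\setminus\{0\}}p\min_jv_j/\sum_jv_j$ (Theorem 5).
- On a cone, the least loss has order $n^d2^{-n}$, where $d$ is the size of the largest connected group of objects (Theorem 6). Thus a cone that connects all the objects improves on HETERO by at most a factor independent of $n$.
- This factor can be arbitrarily large (Theorem 7).

Section 2 gives the background. Section 3 builds a mechanism whose retained money has an explicit form. We use this form for the lower bound in Section 4 and for UNIVERSAL in Section 5. Section 6 treats specific domains, and Section 7 concludes. Three lemmas are proved in Appendix A.

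## 2. Preliminaries and Notation

### 2.1 The Model and Notation

Table 1 lists the notation. We identify a set of agents with their bids.

| Symbol | Meaning |
|---|---|
| $v_i\in\mathbb R_+^p=[0,\infty)^p$ | Bid of agent $i$ |
| $b$, $b_{-i}$ | Bid profile, and the profile without agent $i$ |
| $\lvert v\rvert$ | Sum of the coordinates of $v$ |
| $\vee A$ | Coordinatewise maximum of the bids in $A$ |
| $W_J(S)$ | Value of an optimal assignment of the objects $J$ to the agents $S$ |
| $W(S)$ | The same, with all the objects |
| $t(S)$ | Clarke surplus, $W(S)-\sum_{i\in S}(W(S)-W(S-i))$ |
| $\Delta(b)$ | Retained money, $t(b)-\sum_ir_i(b_{-i})$, where $r_i$ is the rebate to $i$ |

Table 1: Notation

### 2.2 Important Definitions

**Definition 1 (Domain)** *A domain is a set $\Theta\subseteq\mathbb R_+^p$ containing $0$ and some other bid. It is a cone if it is closed under multiplication by non-negative scalars.*

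**Definition 2 (Redistribution Mechanism)** *A mechanism on $\Theta$ is Clarke's mechanism together with rebates $r_i:\Theta^{n-1}\to\mathbb R$ that are feasible ($\Delta\ge0$) and individually rational ($r_i\ge0$).*

**Definition 3 (Loss)** *The loss of a mechanism on $\Theta$ is the supremum of $\Delta(b)/t(b)$ over $b\in\Theta^n$ with $t(b)>0$. It equals one minus the redistribution index. Its infimum over all mechanisms on $\Theta$ is denoted by $\mathrm{opt}_n(\Theta)$.*

### 2.3 Optimal Worst Case Redistribution on the Full Domain

**Theorem 1** *(Guo & Conitzer, 2009; Moulin, 2009; Guo, 2012) For $n>p+1$, HETERO is feasible and individually rational on $\mathbb R_+^p$, and its loss is*
$$\mathrm{opt}_n(\mathbb R_+^p)=L_n:=\binom{n-1}{p}\Big/\sum_{j=p}^{n-1}\binom{n-1}{j}.$$

We define
$$\kappa(\Theta)=\liminf_{n\to\infty}\mathrm{opt}_n(\Theta)/L_n\in[0,1],\qquad \Lambda_n=p\,2^{p-2}L_n.$$

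We use two standard facts about assignment markets (Leonard, 1983; Demange & Gale, 1985).

- **(F1)** The Clarke payments are the least Walrasian prices. These sum to $t(S)$, dominate the bid of every loser, and do not fall when agents are added.
- **(F2)** For any agent or object $w$, the assignment linear program has an optimal dual solution in which the variable of $w$ equals the marginal contribution of $w$. The other variables then form an optimal dual solution for the market without $w$.

Call an agent *ordinary* if, for each object, its bid is at most the $(p+1)$st highest bid for that object. At most $p^2$ agents are not ordinary. Let $M=M(b)$ be the coordinatewise maximum of the ordinary bids. Among any $p+1$ agents there is a loser, and no winner pays more than its bid. Hence
$$|M|\le t(b)\le|{\vee b}|.\tag{1}$$

## 3. A Redistribution Mechanism Based on Price Lines

### 3.1 Price Lines

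Let $J$ be a non-empty set of objects. Let $A$ be a multiset of $|J|-1$ agents with $a$ distinct members, where repeated agents act as clones. For $j\in J$, put
$$\pi^A_j=W_J(A)-W_{J-j}(A),\qquad m_A(v)=\max_{j\in J}(v_j-\pi^A_j),\qquad \ell(A)=\min_{i\in A}m_A(v_i).$$
Then $\min_j\pi_j^A=0$, and $m_A(v)=W_J(A+v)-W_J(A)$. When $A$ is empty, set $\ell(A)=B$, where $B$ is any number larger than all bid entries.

The *price line* of $(J,A)$ consists of the vectors $\pi^A+s\mathbf 1$ with $0\le s<\ell(A)$. An agent is *active* at a price vector if it values some object of $J$ above its price. On the line, this means $m_A(v_i)>s$, so all members of $A$ are active. We write $u$ for the number of active agents and $k=u-a$ for the number outside $A$. When $J$ is not mentioned, it is the set of all objects.

**Lemma 1** *If $|J|\ge2$, then $\pi^A_j+\ell(A)\le(\vee A)_j$ for all $j\in J$.*

**Lemma 2** *For every set $S$ of agents, with $A$ drawn from $S$ and $k$ counted in $S$,*
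$$W(S)=pB+\sum_{J,A}(-1)^{|J|+a}\int_0^{\ell(A)}\mathbf 1[k=0]\,ds.\tag{2}$$

**Lemma 3** *For $1\le K<n$, at most $\binom{K+p-2}{p-1}$ multisets of $p-1$ agents have a point with $u\le K$ on their price line.*

### 3.2 The WINDOW Mechanism

Fix $\alpha\in(0,1/8]$. Let $\omega(y)$ be $1$ for $|y-\frac12|\le\alpha/2$, zero for $|y-\frac12|\ge\alpha$, and linear in between. For a pair $(J,A)$, define
$$w_k=\binom{n-a}{k}\,\omega\Big(\frac{k+a}{n}\Big)\,\mathbf 1[k+a+|J|\text{ odd}],\qquad Z=\sum_kw_k,$$
$$f(k)=\frac{(-1)^k\sum_{l>k}w_l}{Z\,(n-a)\binom{n-a-1}{k}}\qquad(0\le k<n-a).$$
Binomial concentration gives $Z=(1-o(1))2^{n-a-1}$. With $S=b_{-i}$, WINDOW pays agent $i$ the rebate $W(S)-H(S)$, where
$$H(S)=(n-1)\Big(\frac{pB}{n}+\sum_{J,A}(-1)^{|J|+a}\int_0^{\ell(A)}f(k)\,ds\Big).$$
This does not depend on $B$, since $f(0)=1/n$ when $a=0$.

**Theorem 2** *For large $n$, WINDOW is feasible on $\mathbb R_+^p$ and each rebate is at least $t(b_{-i})/(2n)$. Uniformly in $b$, it retains*
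$$\Delta^\alpha(b)=\Lambda_n\Big(\mathbb E_A\int_0^{\ell(A)}\omega(u/n)\big(1-(-1)^{p+u}\big)\,ds+o(1)|M|\Big),\tag{3}$$
*where $A$ consists of $p-1$ agents drawn independently and uniformly.*

**Proof:**

*Step 1: Feasibility.* Omitting terms with a zero coefficient, we have
$$kf(k-1)+(n-a-k)f(k)=\mathbf 1[k=0]-\frac{(-1)^kw_k}{Z\binom{n-a}{k}}.$$
The left side is the sum of the values of $f$ seen by the agents outside $A$. Since $\Delta^\alpha(b)=\sum_iH(b_{-i})-(n-1)W(b)$, Lemma 2 gives
$$\Delta^\alpha(b)=\sum_{J,A}\frac{n-1}{Z}\int_0^{\ell(A)}\omega(u/n)\,\mathbf 1[u+|J|\text{ odd}]\,ds\ \ge0.$$

*Step 2: Equation (3).* If $\omega(u/n)>0$, some ordinary agent is active, so $s<|M|$. Each integral is therefore at most $|M|$. Only $O(n^{p-2})$ pairs have $a<p-1$. In the remaining $\binom n{p-1}$ pairs, $J$ contains all the objects, and $\binom n{p-1}(n-1)/Z=(2+o(1))\Lambda_n$. This proves (3).

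*Step 3: Approximating $H$.* Put
$$\nabla_DW(S)=\sum_{E\subseteq D}(-1)^{|E|}W(S-E),\qquad G_j=\sum_{D\subseteq S,\,|D|=j}\nabla_DW(S),$$
and $\beta_j=\int_0^1y^j(1-y)^{n-1-j}dy$. For fixed $j$, $\beta_j=O(n^{-j-1})$. We claim that
$$H(S)=(n-1)\sum_{j=0}^p\beta_jG_j+O(n^{-2})\,t(S).\tag{4}$$

Fix $(J,A,s)$, and let $C$ be the set of the $k$ active agents of $S$ outside $A$. As a function of $T\subseteq S$, the corresponding term of (2) is $\mathbf 1[A\subseteq T,\ C\cap T=\emptyset]$. Its difference $\nabla_D$ at $S$ is $(-1)^k$ if $C\subseteq D\subseteq C\cup A$, and zero otherwise. Thus, in $\sum_{j\le p}\beta_jG_j$, the place of $f(k)$ is taken by
$$(-1)^k\sum_{l\le p-k}\binom al\beta_{k+l}.$$

Without the restriction on $l$, the sum equals $1/\big((n-a)\binom{n-a-1}{k}\big)$. Also, $\sum_{l>k}w_l$ equals $Z$ for $k\le p$ and vanishes for $k\ge5n/8$. So the displayed coefficient equals $f(k)$ when $k+a\le p$, and it always differs from $f(k)$ by $O(n^{-p-2})$. When $k+a>p$, some loser is active, so $s<t(S)$ by (F1). Summing over the $O(n^{p-1})$ pairs proves (4).

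*Step 4: Individual rationality.* Let $2\le|D|\le p$. By (F1), for $i\in T\subseteq S$, the marginal $W(T)-W(T-i)$ lies between $\max_jv_{ij}-t(S)$ and $\max_jv_{ij}$. Hence $\nabla_DW(S)=O(t(S))$.

An agent who is not among the $2p$ highest bidders for any object remains dispensable after $p$ others are removed. So $\nabla_DW(S)=0$ for all but $O(1)$ sets $D$, and $G_j=O(t(S))$ for $2\le j\le p$. Finally, $G_0=W(S)$, $G_1=W(S)-t(S)$, $\beta_0=1/n$, and $\beta_1=1/(n(n-1))$. By (4), the rebate is $(1/n+O(n^{-2}))\,t(S)$. □

## 4. A Lower Bound for Every Domain

By (3), the money retained by WINDOW oscillates with the parities of certain counts. Further rebates may cancel some of this oscillation. We measure the part that survives by a finite convex program, and show that no mechanism can remove it.

Fix $\eta\in(0,1)$ with $1/\eta$ an integer, and let $Q=\eta^{-p}$. Constants in $O(\eta)$ depend only on $p$. The number $n$ is taken large after all other parameters are chosen, independently of the profile and the domain.

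### 4.1 A Convex Program

Let $\Gamma$ be a subgroup of $\{\pm1\}^Q$ under coordinatewise multiplication. Let $\nu$ be a distribution on $\Gamma$, and let $F:\Gamma\to[-1,1]$. Write $(\nu*h)(x)=\sum_y\nu(y)h(xy)$ and $\operatorname{osc}F=\max F-\min F$. Norms and inner products use counting measure. For $\delta\in(0,1]$, let $h:\Gamma\to\mathbb R$ minimize
$$\operatorname{osc}(F-\nu*h)+\delta\|h\|_2^2,\qquad\text{and put }\sigma=\operatorname{osc}(F-\nu*h).\tag{5}$$
Comparison with $h=0$ gives $\sigma\le2$ and $\|h\|_2\le\sqrt{2/\delta}$. The minimizer is unique by strict convexity, and hence uniformly continuous in $(\nu,F)$.

**Lemma 4** *For every $\varepsilon>0$ there is a $\delta\in(0,1]$ with the following property. For all $\Gamma,\nu,F$, there are a distribution $\nu'$ supported within the support of $\nu$ and a function $\varphi:\Gamma\to\mathbb R$ such that*
$$\|\nu'-\nu\|_1\le\varepsilon,\quad \sum_x\varphi(x)=0,\quad\|\varphi\|_1\le2,\quad\nu'*\varphi=0,\quad\langle\varphi,F\rangle\ge\sigma-\varepsilon.$$

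**Proof:** The oscillation of a function is its largest inner product with a member of the compact convex set $\{\varphi:\sum\varphi=0,\ \|\varphi\|_1\le2\}$. Convolution with $\nu$ is self-adjoint. So optimality in (5) gives a member $\varphi_0$ of this set with $\langle\varphi_0,F-\nu*h\rangle=\sigma$ and $\nu*\varphi_0=2\delta h$. It follows that $\langle\varphi_0,F\rangle\ge\sigma$ and $\|\nu*\varphi_0\|_2\le\sqrt{8\delta}$.

Suppose there are counterexamples along a sequence $\delta\to0$. Pass to a subsequence on which $\Gamma$ and the support of $\nu$ are fixed and $(\nu,\varphi_0)$ converges. Its limit $(\nu',\varphi)$ satisfies the conclusion for all late terms, a contradiction. □

### 4.2 The Summary of a Profile

Choose $\varepsilon\in(0,\eta]$, take $\delta$ from Lemma 4, and set $\alpha=\varepsilon\sqrt\delta/(8Q)$.

Consider a profile with $M\ne0$. Divide $[0,|M|)^p$ into $Q$ half-open cubes of side $\eta|M|$, called *cells*. An agent *straddles* a cell if it is active at the lowest corner but not at the highest. A cell is *thin* if at most $2\alpha n$ agents straddle it. An agent is *regular* if it is ordinary and straddles no thin cell. At most $p^2+2\alpha Qn\le\varepsilon n/2$ agents are irregular.

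A regular agent has the same status throughout a thin cell. Give it the sign vector $x(i)\in\{\pm1\}^Q$, where $x_g(i)=-1$ exactly when cell $g$ is thin and $i$ is active there. Let $\Gamma$ be the group generated by these vectors, $\nu$ their empirical distribution, and $X$ their product.

Draw the members of $A$ independently and uniformly from the regular agents. By Lemma 1, the line of $A$ lies strictly below $M$. It is therefore covered by the cells, and all non-ordinary agents are active on it. Define
$$c_0=\frac1{|M|}\,\mathbb E_A\int_{\rm thin}\omega(u/n)\,ds,\qquad F(x)=\frac{(-1)^{p+1}}{|M|}\,\mathbb E_A\int_{\rm thin}\omega(u/n)(-1)^{u'}x_g\,ds.$$
The integrals run over the points of the line that lie in thin cells. Here $g$ is the cell of the point and $u'$ is the number of active irregular agents. Note that $|F|\le c_0\le1$. We call these data, with $h$ and $\sigma=\sigma(b)$ from (5), the *summary* of $b$.

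For each $A$, the values $s\ge0$ with $|u/n-\frac12|\le\alpha$ form an interval. If $s-\eta|M|$ and $s+\eta|M|$ both lie in it, the cell at $s$ lies between the two corresponding price vectors, so it is thin. Discarding the other cells thus removes a length of at most $2\eta|M|$ from the integral in (3). Consequently,
$$\Delta^\alpha(b)=\Lambda_n|M|\,\big(c_0+F(X)+O(\eta)\big).\tag{6}$$

### 4.3 The Lower Bound

Call $b$ *clean* if no corner of a cell has $|u/n-\frac12|\in(\alpha/2,\varepsilon]$.

**Theorem 3** *If $b\in\Theta^n$ has $M\ne0$ and is clean, then $\kappa(\Theta)\ge p\,2^{p-2}\sigma(b)-O(\eta)$.*

**Proof:** We keep $b$ fixed and use its bids to build random profiles of $N\to\infty$ agents.

*Step 1: The random profile.* Take $\nu'$ and $\varphi$ from Lemma 4. Let $\mu$ be the distribution on regular agents that picks a sign vector from $\nu'$, and then a uniform agent with that vector. Its total variation distance from the uniform distribution on all $n$ agents is at most $\varepsilon$.

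Take as *labels* the ordinary agents of $b$ and a label $0$ with the zero bid. Each of the $N$ agents independently draws a label and submits its bid. The draw is from $\mu$ with probability $1-N^{-2/3}$, and is uniform otherwise.

For a non-empty set $Y$ of non-zero labels, the expectation of $(-1)^{\text{number of draws in }Y}$ is $(1-2\Pr[Y])^N$, which tends to zero. So the parities of the counts of the non-zero labels are asymptotically independent and uniform.

*Step 2: The test function.* Let $I$ be the set of ordinary but irregular agents of $b$. Let $\hat X$ be the product of the sign vectors of the regular labels drawn, with multiplicity. Put
$$\psi=2^{|I|}\,|\Gamma|\,\varphi(\hat X)\,\mathbf 1[\text{each label in }I\text{ is drawn an odd number of times}].$$
By Step 1, $\hat X$ is asymptotically uniform on $\Gamma$ and independent of the indicator. Hence $\mathbb E\psi\to0$, and the positive and negative parts of $\psi$ each have expectation at most $1+o(1)$.

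Expand $\varphi$ in the characters of $\Gamma$. Since $\nu'*\varphi=0$, only characters with mean zero under $\nu'$ occur. Expanding the indicator too, we write $\psi$ as a fixed linear combination of products $\prod_{l=1}^N\xi(\text{label}_l)$. Each $\xi$ takes values $\pm1$ and satisfies $\xi(0)=1$ and $\mathbb E_\mu\xi=0$.

The mean $\bar\xi$ of $\xi$ under an actual draw is $O(N^{-2/3})$. Replace each $\xi$ by $\xi-\bar\xi$ to obtain $\tilde\psi$. The mean square change in a product is $1-(1-\bar\xi^2)^N\to0$, so $\mathbb E|\tilde\psi-\psi|\to0$. Moreover, $\tilde\psi$ is orthogonal to every function that ignores one agent.

*Step 3: Comparison with WINDOW.* Take any $N$-agent mechanism on $\Theta$, with loss $\lambda$ and retained money $\Delta$. By (1), $0\le\Delta\le\lambda|M|$ on our profiles. The difference $\Delta-\Delta^\alpha$ is a sum of functions that each ignore one agent, so $\mathbb E\tilde\psi\Delta=\mathbb E\tilde\psi\Delta^\alpha$. Since $\Delta^\alpha=O(\Lambda_N)|M|$, we get
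$$(1+o(1))\,\lambda|M|\ \ge\ |\mathbb E\psi\Delta^\alpha|-o(\Lambda_N).\tag{7}$$

*Step 4: Evaluating the test.* For a price vector $\pi$, let $\hat u$ be the number of active agents in the random profile. Let $\mu(\pi)$ be the $\mu$-mass of the active labels, and put $\theta(\pi)=\lim_N\mathbb E[\psi(-1)^{\hat u}]$. Then $|\theta|\le2$.

By Step 1, distinct products of the form in Step 2 with $\xi(0)=1$ are asymptotically orthogonal. As $(-1)^{\hat u}$ is such a product, $\theta(\pi)=0$ unless $\mu(\pi)=\frac12$. Equation (3) and the law of large numbers now give
$$\frac{\mathbb E\psi\Delta^\alpha}{\Lambda_N}\longrightarrow(-1)^{p+1}\,\mathbb E_{A\sim\mu}\int_0^{\ell(A)}\theta(\pi^A+s\mathbf 1)\,ds.\tag{8}$$
For $\pi$ in a thin cell $g$, the definition of $\psi$ gives
$$\theta(\pi)=(-1)^{\#\{i\in I\text{ active at }\pi\}}\sum_x\varphi(x)x_g.$$
On the lines in (8), this sign is $(-1)^{u'}$, up to one fixed sign coming from the non-ordinary agents.

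For each $A$, the values $s\ge0$ with $\mu(\pi^A+s\mathbf 1)=\frac12$ form an interval. Outside a length of $2\eta|M|$ at its ends, both extreme corners of the current cell also have mass $\frac12$. At these corners, the original profile has $|u/n-\frac12|\le\varepsilon$, and hence $|u/n-\frac12|\le\alpha/2$ because it is clean. So the cell is thin and $\omega(u/n)=1$ on it.

We may therefore restrict (8) to thin cells and insert the factor $\omega(u/n)$, with error $O(\eta)|M|$. Replacing $\mu$ by the uniform distribution on regular agents in the choice of $A$ has an error of the same order. Thus the limit in (8) is $\pm|M|\langle\varphi,F\rangle+O(\eta)|M|$. By (7) and Lemma 4, $\liminf_N\mathrm{opt}_N(\Theta)/\Lambda_N\ge\sigma(b)-O(\eta)$. □

## 5. UNIVERSAL: One Mechanism for All Domains

We now show that the lower bound can be met without knowing the domain.

**Theorem 4** *Fix $p\ge2$. There are numbers $\eta_n\to0$ and, for all large $n$, a deterministic, anonymous, feasible, and individually rational mechanism on $\mathbb R_+^p$ whose loss on every domain $\Theta$ is at most $(\kappa(\Theta)+\eta_n)L_n$. Consequently, for each domain $\Theta$, both this loss and $\mathrm{opt}_n(\Theta)$ equal*
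$$(\kappa(\Theta)+o(1))\,L_n.$$

**Proof:**

*Step 1: The correction.* Fix $\eta,\varepsilon,\delta,\alpha$ as in Section 4. For agent $i$, compute the summary of $b_{-i}$, keeping the same $n$ in the thresholds and in $\omega(u/n)$. Using this summary, add to the WINDOW rebate the amount
$$\frac{\Lambda_n|M|}{n}\Big(h(X)+c_0+\min(F-\nu*h)-C\eta\Big).\tag{9}$$
Add nothing if $M(b_{-i})=0$. The constant $C$ depends only on $p$ and is chosen below.

By (1), the correction is exponentially small compared with $t(b_{-i})/n$. So the rebates stay non-negative, by Theorem 2. Also $M(b_{-i})\le M(b)$. If $M(b)=0$, there is no correction and nothing is retained. Assume now that $M(b)\ne0$.

*Step 2: Most agents see almost the same summary.* Call $i$ exceptional if any of the following holds in $b$, with ties broken arbitrarily.

- It is irregular.
- It is among the $p+1$ highest bidders for some object, or is the highest ordinary bidder for some object.
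- It straddles a cell that has exactly $\lfloor2\alpha n\rfloor+1$ straddlers.
- It is the only regular agent with its sign vector.

At most $5\alpha Qn$ agents are exceptional. Removing any other agent $i$ leaves $M$, the thin cells, the irregular agents, and $\Gamma$ unchanged. It replaces $X$ by $Xx(i)$. It changes $\nu$, $c_0$, and $F$ by $o(1)$, uniformly in $b$, since $\omega$ is Lipschitz. By uniform continuity, it changes $h$ by $o(1)$.

*Step 3: The retained money.* We have $|h|\le\sqrt{2/\delta}$ and $\alpha Q/\sqrt\delta\le\eta$, so the exceptional agents cause an error of only $O(\eta)\Lambda_n|M|$. Apart from the terms $C\eta$, the corrections therefore sum to
$$\Lambda_n|M|\,\big((\nu*h)(X)+c_0+\min(F-\nu*h)+O(\eta)\big),$$
now in terms of the summary of $b$. Subtracting this from (6) leaves
$$\Lambda_n|M|\,\big((F-\nu*h)(X)-\min(F-\nu*h)+O(\eta)\big).$$
The terms $C\eta$ add between $\frac38C\eta\Lambda_n|M|$ and $C\eta\Lambda_n|M|$. For $C$ large enough,
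$$0\le\Delta(b)\le\Lambda_n|M|\,(\sigma(b)+O(\eta)).\tag{10}$$

*Step 4: Profiles that are not clean.* Let $K=(1+1/\eta)^p/\eta$. Put $\varepsilon_1=\eta$ and $\varepsilon_{j+1}=\alpha_j/2$, where $\alpha_j$ is the value of $\alpha$ for $\varepsilon_j$. Average the rebates of the $K$ mechanisms given by $\varepsilon_1,\dots,\varepsilon_K$.

The intervals $(\alpha_j/2,\varepsilon_j]$ are disjoint, and the $\eta K$ cell corners do not depend on $j$. So any $b\in\Theta^n$ is clean for all but $\eta K$ indices. In (10), use Theorem 3 for the clean indices and $\sigma\le2$ for the others. Together with (1), this gives
$$\Delta(b)\le(\kappa(\Theta)+O(\eta))\,L_n\,t(b)$$
for all $n\ge n_0(p,\eta)$, all $\Theta$, and all $b\in\Theta^n$.

UNIVERSAL is obtained by letting $\eta$ tend to zero sufficiently slowly with $n$. The last assertion follows because $\kappa(\Theta)$ was defined as a lower limit. □

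## 6. The Optimal Loss on Specific Domains

### 6.1 A Closed Form

**Theorem 5** *For every domain $\Theta$,*
$$\sup_\mu\frac{p\;\mathbb E_{A\sim\mu}\big[\min_{v\in\operatorname{supp}\mu}m_A(v)\big]}{|{\vee\operatorname{supp}\mu}|}\ \le\ \kappa(\Theta)\ \le\ \sup_{A\in\Theta^{p-1}}\frac{p\,\ell(A)}{|{\vee A}|}.$$
*Here $\mu$ ranges over finitely supported distributions on $\Theta$, $A\sim\mu$ means $p-1$ independent draws, and zero denominators are excluded. If $\Theta$ is closed under coordinatewise maxima, then*
$$\kappa(\Theta)=\sup_{v\in\Theta\setminus\{0\}}\frac{p\min_jv_j}{|v|}.$$

**Proof:** For the lower bound, let each agent toss a fair coin. On heads it draws a bid from $\mu$, and on tails it bids zero. Let $\psi=(-1)^{\text{number of heads}}$. This is orthogonal to every rebate. So a mechanism with loss $\lambda$ satisfies
$$|\mathbb E\psi\Delta^\alpha|=|\mathbb E\psi\Delta|\le\lambda\,|{\vee\operatorname{supp}\mu}|/2.$$

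At a price vector where the active bids have $\mu$-mass $q$, we have $\mathbb E[\psi(-1)^u]=q^n$ and $u/n\to q/2$. Also, $\ell(A)=0$ if $A$ contains a zero bid. By (3),
$$|\mathbb E\psi\Delta^\alpha|/\Lambda_n\longrightarrow2^{1-p}\,\mathbb E_{A\sim\mu}\Big[\min_{v\in\operatorname{supp}\mu}m_A(v)\Big],$$
which proves the lower bound.

For the upper bound, we may restrict (3) to multisets of ordinary agents. These satisfy $|{\vee A}|\le t(b)$. By Lemma 3, the integral is non-zero with probability at most $(\frac12+\alpha)^{p-1}+o(1)$, and it is at most $2\ell(A)$. So the loss of WINDOW is at most
$$\Big((1+2\alpha)^{p-1}\sup_A\frac{p\,\ell(A)}{|{\vee A}|}+o(1)\Big)L_n.$$
Let $\alpha\to0$.

Finally, a point mass at $v$ gives the lower bound $p\min_jv_j/|v|$. Lemma 1 gives $\ell(A)\le\min_j(\vee A)_j$. So the two bounds agree when $\vee A$ always lies in $\Theta$. □

For scaling based valuations with $\gamma_1\ge\dots\ge\gamma_p>0$, this gives $\kappa=p\gamma_p/|\gamma|$. For $0<y\le1$, the domain defined by $v_{j+1}\le yv_j$ for all $j<p$ has
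$$\kappa=\frac{p\,y^{p-1}}{1+y+\dots+y^{p-1}}.$$
Thus this full-dimensional domain is asymptotically no harder than the single ray $\gamma_j=y^{j-1}$.

### 6.2 Cones

Link two objects if some bid in $\Theta$ is positive on both. Call the connected components of this graph *blocks*.

**Theorem 6** *Let $\Theta$ be a cone whose largest block has $d$ objects. Then $\mathrm{opt}_n(\Theta)=(c+o(1))\,n^d2^{-n}$ for some $c=c(\Theta)>0$. In particular, $\kappa(\Theta)>0$ if and only if $d=p$.*

**Proof:** Each bid is supported in one block, so the Clarke surplus adds over blocks. We can restrict a mechanism to one block, or add up mechanisms for the separate blocks. Hence $\mathrm{opt}_n(\Theta)$ is the largest of the optimal losses of the blocks. A block consisting of one valued object has the WCO loss $(n-1)/(2^{n-1}-1)$. By Theorem 4 applied to each larger block, it remains to show that $\kappa(\Theta)>0$ when $d=p$.

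We grow a tight tree, as defined in Appendix A, with positive potentials $z$. Start with one object of potential $1$. If the current set $J$ of objects is incomplete, choose $v\in\Theta$ that is positive somewhere in $J$ and somewhere outside $J$. As $v$ is scaled up from zero, the number $z_v=\max_{j\in J}(v_j-z_j)$ passes from negative to positive. Scale $v$ so that $z_v$ is positive but smaller than every positive entry of $v$.

Add an agent with bid $v$ and potential $z_v$. Join it to a maximizing object in $J$ and to every $j\notin J$ with $v_j>0$. Give these new objects the potentials $v_j-z_v>0$. Earlier agents value the new objects at zero, so the tree remains tight.

When all objects are covered, Claim 1 in Appendix A gives a multiset $A$ with $\ell(A)>0$. Apply Theorem 5 with $\mu$ uniform on its bids. □

For example, suppose the objects lie along a path and an agent may value any two neighbouring objects, but no more. Each ray of this cone admits a loss of $O(n^22^{-n})$, yet the cone forces the full order $n^p2^{-n}$.

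### 6.3 HETERO vs UNIVERSAL

**Theorem 7** *On the scaling based domain with $\gamma=(1,y,\dots,y)$, where $0<y<\frac12$, the loss of HETERO is at least $\frac{1-2y}{2^py}-o(1)$ times that of UNIVERSAL.*

**Proof:** The HETERO rebate is a fixed linear combination of the Clarke surpluses of subsets of the other agents. So the retained money is a fixed linear combination of the numbers $t(S)$.

Mark $p+1$ agents. For a set $U$ of marked agents, let those in $U$ bid $\gamma$ and all others bid zero. At this profile $b^U$,
$$t(S)=(1-y)\,\mathbf 1[|U\cap S|\ge2]+py\,\mathbf 1[|U\cap S|=p+1].$$
Summing over $U$ with signs $(-1)^{|U|}$ gives
$$\big(1-y+(-1)^{p+1}y\big)\cdot p\,\mathbf 1[S\text{ contains all marked agents}].$$

The second factor is $t(S)$ at the profile where the marked agents bid $(1,\dots,1)$ and the others bid zero. There HETERO agrees with WCO, which retains $pL_n$. Hence $\sum_U(-1)^{|U|}\Delta(b^U)\ge(1-2y)pL_n$.

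Only $2^p$ terms carry a plus sign, and $t(b^U)\le|\gamma|$. So the loss of HETERO is at least $(1-2y)2^{-p}pL_n/|\gamma|$. By Theorems 4 and 5, that of UNIVERSAL is $(py/|\gamma|+o(1))L_n$. □

## 7. Conclusion

We studied how far restrictions on valuations can improve redistribution when $p$ is fixed, $n$ grows, and the zero bid is allowed.

- The least loss on a domain is $(\kappa(\Theta)+o(1))L_n$, and one mechanism attains it on all domains (Theorem 4).
- A cone improves the order of the loss only if it disconnects the objects (Theorem 6). Otherwise it gains a constant factor, which can be arbitrarily large (Theorem 7).

The results are asymptotic. Our compactness argument gives no rate for $\eta_n$, and we do not claim that UNIVERSAL is practical. When $\kappa(\Theta)=0$, Theorem 4 guarantees only a loss of $o(L_n)$. For a disconnected cone, we attain the optimal order by treating the blocks separately, which requires knowing them.

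It would be interesting to find a closed form for $\kappa$ on all domains, and to let $p$ grow with $n$.

## Appendix A. Some Proofs

Call the bids *generic* if their entries are linearly independent over the rationals. A tree whose edges join agents to objects is *tight* if its vertices have real potentials $z$ such that $z_i+z_j\ge v_{ij}$ for all its agents $i$ and objects $j$, with equality on its edges. The potentials are unique up to adding a constant on the objects and subtracting it on the agents. For generic bids, the pairs with equality cannot contain a cycle.

A *tree of $(J,A)$* is a tight tree on $J$ and the members of $A$ in which an agent of multiplicity $A_i$ has degree $A_i+1$.

**Claim 1** *Let $|J|\ge2$. The potentials of a tree of $(J,A)$ are $z_j=\pi^A_j+s$ and $z_i=m_A(v_i)-s$, where $s=\min_{j\in J}z_j$. For generic bids, $(J,A)$ has exactly one tree.*

**Proof:** Root the tree at object $j$ and give each agent its children. This assigns $J-j$ to $A$ along tight edges, so $W_{J-j}(A)$ is a constant minus $z_j$. The formulas follow.

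For existence, consider the transportation problem in which agent $i$ supplies $A_i+1/a$ and each object demands $1$. The tight pairs of an optimal dual solution form a forest that carries an optimal flow. Each component has equal, and therefore integral, supply and demand. So the forest is a single spanning tree.

Let $a_{ij}$ be the number of agents on the side of $j$ when edge $ij$ is cut. The flow on this edge lies in $[0,1]$ and is congruent to $-a_{ij}/a$ modulo $1$. It equals $1$ if $a_{ij}=0$. So it is always $1-a_{ij}/a$. Summing at $i$ gives $\deg(i)-(a-1)/a=A_i+1/a$, that is, $\deg(i)=A_i+1$.

Conversely, any tree of $(J,A)$ carries the positive feasible flow $1-a_{ij}/a$, which is optimal by tightness. By complementary slackness, its edges belong to the tree just found. □

### A.1 Proof of Lemma 1

For generic bids, object $j$ has a neighbour $i$ in the tree of $(J,A)$. Then $v_{ij}=\pi_j^A+m_A(v_i)\ge\pi^A_j+\ell(A)$. The general case follows by continuity. □

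### A.2 Proof of Lemma 2

Each integral in (2) equals $(\ell(A)-\max_{i\in S\setminus A}m_A(v_i))^+$, with an empty maximum read as zero. Both sides are thus continuous, and we may assume that the bids are generic.

*Step 1: A signed count.* Let $V$ be a set of agents and objects with outside options $\rho_x\ge0$. The value of a matching includes the outside options of its unmatched vertices. Fact (F2) carries over by subtracting the outside options from the edge weights. Assume that the weights and the non-zero $\rho_x$ are rationally independent. Let $\chi(V,\rho)$ be $1$ if the unique optimal matching covers every vertex with $\rho_x>0$, and $0$ otherwise.

A *rooted solution* is a possibly empty set $Y\subseteq V$ with potentials satisfying $z\ge\rho$ and $z_i+z_j\ge v_{ij}$ on $Y$, such that each component of the graph of tight pairs contains a *root*, meaning a vertex with $z_x=\rho_x>0$. By independence, each component is a tree with exactly one vertex at which $z_x=\rho_x$. We claim that
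$$\sum_{\text{rooted solutions}}(-1)^{|Y|}=\chi(V,\rho).\tag{11}$$

We use induction on $|V|$, the empty case being trivial. Fix $w\in V$. A solution containing $w$ has a unique tight path $P$ from $w$ to its root, and $P$ is itself a rooted solution. For $x\notin P$, let $\rho^P_x$ be the maximum of $\rho_x$ and the numbers $v_{xy}-z_y$ over $y\in P$ on the opposite side. The rooted solutions with path $P$ correspond exactly to the rooted solutions of $(V\setminus P,\rho^P)$. This instance again satisfies the independence assumption, because each raised option involves its own edge weight. Writing $|P|$ for the number of vertices, the left side of (11) is therefore
$$\chi(V-w,\rho)+\sum_P(-1)^{|P|}\chi(V\setminus P,\rho^P).\tag{12}$$

The optimal matchings of $V$ and $V-w$ differ along one alternating path $P^*$ from $w$ to some vertex $y$, possibly with $y=w$. The vertex $y$ is unmatched in the first matching if $|P^*|$ is odd, and in the second if $|P^*|$ is even. Let $(*)$ be the condition that $\rho_y>0$ and the common edges cover all vertices outside $P^*$ with positive $\rho$. Then
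$$\chi(V,\rho)-\chi(V-w,\rho)=(-1)^{|P^*|}\,\mathbf 1[(*)].$$
It suffices to show that the sum in (12) has the single non-zero term $P^*$ if $(*)$ holds, and no non-zero term otherwise.

Suppose the term of $P$ is non-zero. Combine the potentials on $P$ with an optimal dual solution of $(V\setminus P,\rho^P)$. The result is dual feasible for $V$. The unmatched vertices of the smaller instance have $z=\rho^P=\rho=0$. By complementary slackness, adding the two sets of alternate edges of $P$ to its optimal matching gives the optimal matchings of $V$ and $V-w$. Thus $P=P^*$ and $(*)$ holds.

Conversely, suppose $(*)$ holds. By (F2), take a dual solution optimal for both $V$ and $V-w$. It makes $P^*$ a tight path with root $y$. Outside $P^*$, it certifies that the common edges are optimal for $\rho^{P^*}$, and it vanishes on the unmatched vertices. So the term of $P^*$ is non-zero. This proves (11).

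*Step 2: A sum over trees.* Fix an agent $w\in S$ and a number $y>0$ outside the rational span of the bid entries. Let $V$ consist of $S-w$ and all the objects. Set $\rho_j=(v_{wj}-y)^+$ on objects and $\rho=0$ on agents. We claim that $\chi(V,\rho)=1$ exactly when $y>W(S)-W(S-w)$.

The optimal value of this instance is always at least $W(S)-y$, and it is at most $W(S-w)$ if $\chi=1$. This proves one direction. If $y>W(S)-W(S-w)$, then (F2) gives a feasible dual solution of value $W(S-w)$. So an optimal assignment for $S-w$ remains optimal and collects no outside option. This proves the other direction.

Attaching $w$ to the roots identifies the non-empty rooted solutions with the tight trees that contain $w$, have at least one edge, and have non-negative potentials with $z_w=y$. Let $\operatorname{len}(T)$ be the length of the interval of shifts for which the potentials of $T$ are non-negative. Integrating (11) over $y$ gives
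$$W(S)-W(S-w)=\sum_{T\ni w}(-1)^{|T|}\operatorname{len}(T).$$
Removing the agents one at a time, we obtain $W(S)=\sum_T(-1)^{|T|}\operatorname{len}(T)$, where $T$ ranges over all tight trees with at least one edge.

*Step 3: Removing leaves.* Group the trees by their set $J$ of objects. If $|J|\ge2$, deleting the agents of degree one leaves the tree of a unique pair $(J,A)$. By Claim 1, its non-negative potentials correspond to $s\in[0,\ell(A)]$.

For almost every such $s$, the extensions with non-negative potentials are obtained by attaching any subset of the $k$ active agents outside $A$, each to its unique best object. Their signs sum to $(-1)^{|J|+a}\mathbf 1[k=0]$.

If $|J|=1$, the subset must be non-empty, and the signs sum to $1-\mathbf 1[k=0]$. Integrating this over $[0,B]$ for each object gives the remaining terms of (2). □

### A.3 Proof of Lemma 3

For each multiset being counted, $\ell(A)$ exceeds the $(K+1)$st largest value of $m_A(v_i)$. This strict inequality survives a small perturbation, so assume generic bids. Let $s$ be that $(K+1)$st value. Exactly $K$ agents are active at $\pi^A+s\mathbf 1$. Attach those outside $A$ to the tree of $A$ as leaves, each at its best object. The degrees $d_1,\dots,d_p$ of the objects are positive and sum to $K+p-1$.

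Root this tree at object $j$ and give each agent a copy of its parent. This assigns $d_j$ copies of $j$ and $d_l-1$ copies of each other object $l$. The prices $\pi^A+s\mathbf 1$ show that this is an optimal assignment of these copies among all $n$ agents. It is unique by genericity. Each edge at $j$ is used when the root is $j$. Hence the degrees determine the tree, and so determine $A$. There are $\binom{K+p-2}{p-1}$ possible degree vectors. □
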